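# Cumulants and the Propagation of Gaussian Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian belief functions on a finite dimensional variable space are represented by their cumulant functions. A single regression shows that Dempster's rule, applied to two belief functions whose certainties do not conflict, is infimal convolution up to an additive constant. Liu's theorem that combination and marginalization satisfy the Shafer-Shenoy axioms follows in a few lines, with one side of each axiom defined exactly when the other is.

## 1. INTRODUCTION

Dempster (1990) introduced Gaussian belief functions in order to treat the Kalman filter as propagation in a join tree, and Shafer (1992) gave them a precise geometric form. Liu (1995, Theorem 5) justified the propagation by verifying the axioms of Shenoy and Shafer (1990). His proof uses two reformulations of Dempster's rule. One, in the dual configuration space, gives commutativity and associativity. The other, in terms of sweep operators, gives distributivity. The journal treatments are Liu (1996, 1999), and Monney (2003) develops a related theory of Gaussian hints. In reviewing this work, Liu, Shenoy and Shenoy (2003) point to the difficulty that combination and marginalization call for different representations.

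The work closest to ours is that of Stein and Samuelson (2023a, b), who study the same objects under the name of extended Gaussian distributions; see also Stein *et al.* (2024). They use two conjugate convex functions, the negative log-density and the cumulant function, and they observe that conditioning becomes minimization in the second. The shortest earlier route to the axioms that we know can be assembled from this point of view, and it has three steps. One proves that the two functions are conjugate, allowing for singular covariances and vacuous directions. One checks that Dempster's rule adds log-densities. Finally, one carries one of the two operations across the conjugacy by a duality theorem (Rockafellar 1970, Section 16).

The purpose of this article is to replace those three steps by one regression in a nonsingular Gaussian distribution. We start from Liu's definition of combination and never leave variable space. The proof has one lemma, and it needs no dual space, sweep operator, generalized inverse, or convex duality. It covers arbitrary label subspaces, certain variables, and vacuous directions.

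The ingredients are not new. The representation is that of Stein and Samuelson (2023b, Section 5.2), and our lemma is the formula that their duality predicts. For zero means and equal belief spaces, it is the minimum principle for the parallel sum of matrices (Anderson and Duffin 1969). Taking independent sources and requiring them to agree is the original idea of Dempster (1967). The pairing of convolution with restriction appears, in a Fourier setting, in Mao and Kschischang (2005). Our contribution is the direct proof of the lemma and the resulting short proof of Liu's theorem.

Sections 2 and 3 contain the definitions. Section 4 proves the lemma, and Section 5 derives the axioms.

## 2. REPRESENTATION BY CUMULANT FUNCTIONS

Fix a finite dimensional real vector space $\mathbf U$, whose elements are called variables. A Gaussian belief function $\mathrm{Bel}=(\mathbf C,\mathbf B,\mathbf L,\pi,E)$ consists of subspaces

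$$\mathbf C\subseteq\mathbf B\subseteq\mathbf L\subseteq\mathbf U,$$

a positive semidefinite symmetric bilinear form $\pi$ on $\mathbf B$ with null space $\mathbf C$, and a linear functional $E$ on $\mathbf B$. The variables in the belief space $\mathbf B$ are jointly Gaussian with expectation $E$ and covariance $\pi$. Those in the certainty space $\mathbf C$ are therefore constants. The space $\mathbf L$ is the label.

The *cumulant function* of Bel is the function on $\mathbf U$ given by

$$K(V)=\begin{cases}E(V)+\tfrac12\pi(V,V), & V\in\mathbf B,\\ +\infty, & V\notin\mathbf B.\end{cases}\tag{1}$$

Notice that $K(0)=0$. The space $\mathbf B$ is the set where $K$ is finite. On it, $E(V)$ and $\tfrac12\pi(V,V)$ are the odd and even parts of $K$, and $\pi$ in turn determines $\mathbf C$. Hence *two Gaussian belief functions are equal if they have the same label and the same cumulant function.*

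## 3. COMBINATION IN TERMS OF DENSITIES

This section restates Dempster's rule as defined in Liu (1995, Section 4). Let $\mathrm{Bel}_i=(\mathbf C_i,\mathbf B_i,\mathbf L_i,\pi_i,E_i)$ for $i=1,2$. The rule applies when $E_1=E_2$ on $\mathbf C_1\cap\mathbf C_2$, and we then call the pair *combinable*.

Choose blocks of variables, possibly empty, by extending bases in the following order.

| Space | Basis |
|---|---|
| $\mathbf C_1\cap\mathbf C_2$ | $\xi_0$ |
| $\mathbf C_1\cap\mathbf B_2$ | $\xi_0,X_1$ |
| $\mathbf B_1\cap\mathbf C_2$ | $\xi_0,X_2$ |
| $\mathbf B_1\cap\mathbf B_2$ | $\xi_0,X_1,X_2,X_3$ |
| $\mathbf C_1$ | $\xi_0,X_1,\xi_1$ |
| $\mathbf C_2$ | $\xi_0,X_2,\xi_2$ |
| $\mathbf B_1$ | $\xi_0,X_1,\xi_1,X_2,X_3,X_4$ |
| $\mathbf B_2$ | $\xi_0,X_2,\xi_2,X_1,X_3,X_5$ |

This is always possible, because bases of two subspaces that extend a common basis of their intersection together form a basis of their sum. For the same reason, the eight blocks form a basis of $\mathbf B_1+\mathbf B_2$.

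Under $\mathrm{Bel}_1$, the block $X_1$ has a certain value $\mu_1$, and $(X_2,X_3,X_4)$ has a nonsingular Gaussian density $p_1$. Under $\mathrm{Bel}_2$, the block $X_2$ has a certain value $\mu_2$, and $(X_1,X_3,X_5)$ has a nonsingular Gaussian density $p_2$. The density of an empty vector is 1.

The combination $\mathrm{Bel}_1\oplus\mathrm{Bel}_2$ has certainty space $\mathbf C_1+\mathbf C_2$, belief space $\mathbf B_1+\mathbf B_2$, and label $\mathbf L_1+\mathbf L_2$. The blocks $\xi_0,\xi_1,\xi_2,X_1,X_2$ keep their certain values. The density of $X_3$ is the normalized product of $p_1(x_3\mid\mu_2)$ and $p_2(x_3\mid\mu_1)$. Given $X_3=x_3$, the blocks $X_4$ and $X_5$ are independent, with densities $p_1(x_4\mid\mu_2,x_3)$ and $p_2(x_5\mid\mu_1,x_3)$. Multiplying these factors, we see that $(X_3,X_4,X_5)$ has density

$$p(x_3,x_4,x_5)\ \propto\ p_1(\mu_2,x_3,x_4)\,p_2(\mu_1,x_3,x_5).\tag{2}$$

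The proof of Lemma 1 will also show that (2) is a nonsingular Gaussian density and that the combination does not depend on the choice of blocks.

## 4. COMBINATION AS INFIMAL CONVOLUTION

Let $K_i$ be the cumulant function of $\mathrm{Bel}_i$. The infimal convolution of $K_1$ and $K_2$ is

$$J(V)=\inf\{K_1(V_1)+K_2(V_2): V_1+V_2=V\}.\tag{3}$$

**Lemma 1.** $\mathrm{Bel}_1$ and $\mathrm{Bel}_2$ are combinable if and only if $J(0)>-\infty$. In that case the cumulant function of $\mathrm{Bel}_1\oplus\mathrm{Bel}_2$ is $K=J-J(0)$.

*Proof.* If $E_1(W)\ne E_2(W)$ for some $W\in\mathbf C_1\cap\mathbf C_2$, then $K_1(sW)+K_2(-sW)=s(E_1(W)-E_2(W))$ is unbounded below in $s$, so $J(0)=-\infty$.

Now assume that the pair is combinable. Draw $(X_2',X_3',X_4')$ from $p_1$ and, independently, $(X_1'',X_3'',X_5'')$ from $p_2$. Together with the certain values under $\mathrm{Bel}_1$, the first draw defines by linearity a random variable $V'$ for each $V\in\mathbf B_1$. Likewise, the second defines $V''$ for each $V\in\mathbf B_2$. For a random variable $Y$, put $k(Y)=\operatorname{mean}(Y)+\tfrac12\operatorname{var}(Y)$. Since $k$ is additive over independent summands,

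$$K_1(V_1)+K_2(V_2)=k(V_1'+V_2'')\qquad(V_1\in\mathbf B_1,\ V_2\in\mathbf B_2).\tag{4}$$

Form the column vectors

$$T=(X_3',X_4',X_5''),\qquad Z=(\mu_1-X_1'',\ X_2'-\mu_2,\ X_3'-X_3''),$$

and let $\mathcal D$ be the linear span of the entries of $Z$. The three blocks of $Z$ are the disagreements $X_j'-X_j''$ for $j=1,2,3$, and $\xi_0'=\xi_0''$ by combinability. Hence

$$\mathcal D=\{W'-W'': W\in\mathbf B_1\cap\mathbf B_2\}.\tag{5}$$

The pair $(T,Z)$ is an invertible affine function of the draws. It is therefore nonsingular Gaussian, and its density at $t=(x_3,x_4,x_5)$, $z=(z_1,z_2,z_3)$ is

$$f(t,z)=p_1(\mu_2+z_2,\,x_3,\,x_4)\;p_2(\mu_1-z_1,\,x_3-z_3,\,x_5).$$

Regress $T$ on $Z$, writing

$$T=R+AZ,\qquad A=\operatorname{cov}(T,Z)\operatorname{cov}(Z)^{-1}.$$

Then $(R,Z)$ is nonsingular Gaussian, and $R$ is uncorrelated with $Z$, hence independent of it. So $f(t,z)=f_R(t-Az)f_Z(z)$ at every point, where $f_R$ and $f_Z$ are the Gaussian densities of $R$ and $Z$. Setting $z=0$ shows that *the residual $R$ has the density* (2).

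For $V\in\mathbf B_1+\mathbf B_2$, define $V^*$ by substituting $R$ for $(X_3,X_4,X_5)$ and the certain values for the other five blocks. Then $V^*$ is independent of $Z$ and has the distribution that $\mathrm{Bel}_1\oplus\mathrm{Bel}_2$ assigns to $V$. In particular, $k(V^*)=K(V)$.

Modulo $\mathcal D$ we have, entry by entry,

$$T\equiv R,\qquad X_1''\equiv\mu_1,\qquad X_2'\equiv\mu_2,\qquad X_3''\equiv X_3'.$$

Thus $V_1'\equiv V_1^*$ for $V_1\in\mathbf B_1$ and $V_2''\equiv V_2^*$ for $V_2\in\mathbf B_2$. It follows that $V_1'+V_2''$ lies in $V^*+\mathcal D$ whenever $V_1+V_2=V$. Every element of this coset occurs, by (5), since replacing $(V_1,V_2)$ with $(V_1+W,V_2-W)$ for $W\in\mathbf B_1\cap\mathbf B_2$ adds $W'-W''$. By (4) and independence,

$$J(V)=\inf_{Y\in\mathcal D}k(V^*+Y)=K(V)+\inf_{Y\in\mathcal D}k(Y).$$

The last infimum is finite because $\operatorname{cov}(Z)$ is positive definite, and taking $V=0$ identifies it as $J(0)$. Outside $\mathbf B_1+\mathbf B_2$, both $J$ and $K$ are $+\infty$. ∎

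**Example 1.** Let $\mathbf U$ be spanned by one variable $X$, to which $\mathrm{Bel}_i$ gives mean $m_i$ and variance $s_i$, with $s_1+s_2>0$. Completing the square in (3) gives

$$J(vX)=\frac{s_2m_1+s_1m_2}{s_1+s_2}\,v+\frac12\,\frac{s_1s_2}{s_1+s_2}\,v^2-\frac{(m_1-m_2)^2}{2(s_1+s_2)}.$$

The first two terms display the usual pooled mean and variance, even when one source is certain. The third term is $J(0)$.

## 5. AXIOMS FOR LOCAL COMPUTATION

For a subspace $\mathbf M\subseteq\mathbf L$, the marginal of $\mathrm{Bel}=(\mathbf C,\mathbf B,\mathbf L,\pi,E)$ is defined by

$$\mathrm{Bel}^{\downarrow\mathbf M}=(\mathbf C\cap\mathbf M,\ \mathbf B\cap\mathbf M,\ \mathbf M,\ \pi|_{\mathbf B\cap\mathbf M},\ E|_{\mathbf B\cap\mathbf M}).$$

By (1), its cumulant function equals $K$ on $\mathbf M$ and $+\infty$ elsewhere.

**Theorem 1** (Liu 1995, Theorem 5). Gaussian belief functions on the finite dimensional space $\mathbf U$ satisfy the following identities. In each of them, one side is defined if and only if the other is.

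(i) *Commutativity and associativity:*

$$\mathrm{Bel}_1\oplus\mathrm{Bel}_2=\mathrm{Bel}_2\oplus\mathrm{Bel}_1,\qquad(\mathrm{Bel}_1\oplus\mathrm{Bel}_2)\oplus\mathrm{Bel}_3=\mathrm{Bel}_1\oplus(\mathrm{Bel}_2\oplus\mathrm{Bel}_3).$$

(ii) *Consonance:* if Bel has label $\mathbf L$ and $\mathbf N\subseteq\mathbf M\subseteq\mathbf L$ are subspaces, then

$$(\mathrm{Bel}^{\downarrow\mathbf M})^{\downarrow\mathbf N}=\mathrm{Bel}^{\downarrow\mathbf N}.$$

(iii) *Distributivity:* if $\mathrm{Bel}_i$ has label $\mathbf L_i$, then

$$(\mathrm{Bel}_1\oplus\mathrm{Bel}_2)^{\downarrow\mathbf L_1}=\mathrm{Bel}_1\oplus\mathrm{Bel}_2^{\downarrow\mathbf L_1\cap\mathbf L_2}.$$

*Proof.* The two sides of each identity have the same label, so we compare their cumulant functions.

(i) Commutativity follows from Lemma 1 and the symmetry of (3). For associativity, put

$$H(V)=\inf\{K_1(V_1)+K_2(V_2)+K_3(V_3): V_1+V_2+V_3=V\}.$$

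If $\mathrm{Bel}_1$ and $\mathrm{Bel}_2$ are not combinable, taking $V_3=0$ gives $H(0)=-\infty$. If they are, let $K_{12}$ be the cumulant function of their combination. Taking the infimum first with $V_3$ fixed, we obtain from Lemma 1

$$H(V)=J(0)+\inf\{K_{12}(W)+K_3(V_3): W+V_3=V\}.$$

By Lemma 1 again, $(\mathrm{Bel}_1\oplus\mathrm{Bel}_2)\oplus\mathrm{Bel}_3$ is defined exactly when $H(0)>-\infty$, and its cumulant function is then $H-H(0)$. This description is symmetric in the three indices. It therefore applies equally to $(\mathrm{Bel}_2\oplus\mathrm{Bel}_3)\oplus\mathrm{Bel}_1$, which is $\mathrm{Bel}_1\oplus(\mathrm{Bel}_2\oplus\mathrm{Bel}_3)$.

(ii) Both cumulant functions equal $K$ on $\mathbf N$ and $+\infty$ elsewhere.

(iii) Let $V\in\mathbf L_1$. A finite term in (3) has $V_1\in\mathbf L_1$ and $V_2\in\mathbf L_2$, and hence

$$V_2=V-V_1\in\mathbf L_1\cap\mathbf L_2.$$

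So $J$ is unchanged on $\mathbf L_1$, and in particular at 0, when $\mathrm{Bel}_2$ is replaced by its marginal on $\mathbf L_1\cap\mathbf L_2$. By Lemma 1, both sides are defined exactly when $J(0)>-\infty$. Both cumulant functions then equal $J-J(0)$ on $\mathbf L_1$ and $+\infty$ elsewhere. ∎
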